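# Sharp and Horizon-Free Value Loss for State-Action Abstractions

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that replaces its states and actions with abstract ones may lose the ability to behave well. Abel et al. (2020) bound this loss for four classes of $\phi$-relative options. Their bounds grow with the effective horizon $H=1/(1-\gamma)$, and two of them also grow with the number of states. For three of the classes, we prove bounds that require neither dependence and are optimal up to universal constants. Our central result concerns options whose termination distributions are within $\tau$ of those of the optimal options. For these, we replace the known bound $\tau\gamma|\mathcal S|H^2$ by the exact worst-case order in terms of four parameters of the abstraction. In particular, the loss in any fixed goal-based MDP is $O(\tau)$ uniformly over all discount factors. We also determine the best possible bound in the original parameters. For the remaining class, we show that the horizon factor cannot be reduced.

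## 1 INTRODUCTION

Hierarchical reinforcement learning divides an environment into regions and equips the agent with a few options in each. The options are rarely perfect, so it matters how their errors accumulate when they are run in sequence.

Abel et al. (2020) give a general answer for $\phi$-relative options, each of which runs until it leaves one abstract state. Their main theorem bounds the value loss under four notions of approximation. However, the abstraction itself does not appear in the bounds. An agent that crosses three rooms to reach a goal is charged as if it changed rooms at every step, could leave a room into any state, and could also remain in each room for the entire horizon. As a result, the guarantees become vacuous as $\gamma\to1$. This raises a question:

*Which properties of an abstraction govern the value lost by approximate options, and at what rate?*

We answer it in terms of the number $N$ of options that optimal behavior executes, their duration $D$, their number of exits $m$, and the size $b$ of an abstract state. For options with $\tau$-similar termination distributions, the worst-case loss is, up to universal constants,

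$$\min\{1,\;NWm\tau\},\qquad W=\min\left\{H,\;\; bD,\;\; D\ln\Big(e+\frac{\min\{H,ND\}}{Nm\tau D^2}\Big)\right\}.$$

The upper bound needs no new assumption, and it uses similarity only during the first $64bD$ steps. Its proof rests on a one-sided comparison lemma for Markov chains. We also give matching upper and lower bounds for similar models and for approximate homomorphisms. Finally, we show that the bound for similar $Q^*$ functions admits no such improvement.

### 1.1 Background

We consider finite MDPs $(\mathcal S,\mathcal A,R,T,\gamma)$ with $0<\gamma<1$ and rewards in $[0,\mathrm{RMax}]$. Fix a deterministic optimal policy $\pi^*$. Write $H=1/(1-\gamma)$ and $\bar V=\max_sV^*(s)\le H\cdot\mathrm{RMax}$, and assume $\bar V>0$. The following definitions are those of Abel et al. (2020).

**Definition 1** ($\phi$-Relative Options): *A state abstraction $\phi$ partitions $\mathcal S$ into abstract states $s_\phi$. A $\phi$-relative option $o$ belongs to one abstract state, may start anywhere in it, and follows a Markov policy $\pi_o$ until it leaves. An option set $\mathcal O_\phi$ contains at least one such option for every abstract state. The optimal option $o^*_{s_\phi}$ is the one that follows $\pi^*$.*

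An abstract policy $\mu$ selects one option of $\mathcal O_\phi$ in each abstract state. It therefore acts as a Markov policy in the ground MDP, with value $V^\mu$.

**Definition 2** (Value Loss): $L(\phi,\mathcal O_\phi)=\min_\mu\|V^*-V^\mu\|_\infty$.

**Definition 3** (Goal-Based MDP): *Goal states pay reward 1 and end the episode. All other rewards are 0. Each goal is an abstract state by itself.*

We represent the end of an episode by a separate absorbing state with zero reward.

Let $\mathbb P(y,k\mid s,o)$ be the probability that $o$, started in $s$, terminates in $y$ after exactly $k$ steps. The multi-time model of $o$ (Sutton et al., 1999) consists of $T^y_{s,o}=\sum_{k\ge1}\gamma^k\,\mathbb P(y,k\mid s,o)$ and the expected discounted reward $R_{s,o}$ collected before termination.

## 2 RELATED WORK

We focus on guarantees for composing local policies and on the tools behind our proofs.

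**State-Action Abstraction.** For similar $Q^*$ functions, similar models, similar $k$-step distributions and approximate homomorphisms, Abel et al. (2020, Theorem 1) prove the respective bounds

$$\varepsilon_QH,\qquad(\varepsilon_R+|\mathcal S|\varepsilon_T\mathrm{RMax})H^2,\qquad\tau\gamma|\mathcal S|H^2,\qquad(2\varepsilon_r+\gamma\varepsilon_pH\,\mathrm{RMax})H.\tag{1}$$

The third class adapts a construction of Nachum et al. (2019), and the fourth bound comes from Ravindran and Barto (2004).

The closest later work is by Lobel and Parr (2024). By tracking the overlap of two transition models, they sharpen the second bound to

$$\frac{\varepsilon_R+(|\mathcal S|-1)\varepsilon_TH\,\mathrm{RMax}}{1-\gamma+(|\mathcal S|-1)\varepsilon_T},\tag{2}$$

and show that it is tight in these parameters. We use their overlap idea for the second term in each minimum of Theorem 1. Cipollone et al. (2025) study a different condition, under which $\phi$-relative options realize the actions of a given abstract model.

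**Action Abstraction.** Composing policies defined on regions goes back at least to Hauskrecht et al. (1998) and Parr (1998). Mann et al. (2015) analyze the effect of option duration on planning, and Wen et al. (2020) use region sizes and exit states to measure hierarchical structure. Weighting local errors by expected visits is also standard (Kakade and Langford, 2002; Hansson and Wahlberg, 2026). This is the source of our factor $N$. The main new work lies in determining $W$.

**Linear Recurrences.** Termination probabilities satisfy linear recurrences, so finitely many of them determine the rest (Paz, 1971). Quantitative versions include Turán's lemma (see Batenkov and Yomdin, 2013) and Nikolskii-type inequalities for rational functions (see Auxemery et al., 2026). Our Lemma 2 is an elementary estimate of this kind. Such estimates give fast decay of the difference between two options only if both options are fast. Our Lemma 1 allows the approximate option to be arbitrarily slow.

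## 3 ANALYSIS: THE PARAMETERS OF AN ABSTRACTION

Call a state *live* if $V^*(s)>0$ and *dead* otherwise. Since rewards are nonnegative, every successor of a dead state is dead. No value can be lost in dead states, so our parameters ignore them.

**Definition 4** (Abstraction Parameters): *Run $\pi^*$ from $s_0=s$, and let $0=t_0<t_1<\cdots$ be the times at which successive optimal options start. Define*

$$N=\max_s\mathbb E\sum_{j:\,t_j<\infty}\gamma^{t_j}\mathbb 1(s_{t_j}\text{ live}),\qquad D=\max_s\mathbb E\sum_{0\le t<t_1}\gamma^t\mathbb 1(s_t\text{ live}).$$

*Let $m$ be the largest number of live states in which an optimal option can terminate from a single start state. Let $b$ be the size of the largest abstract state.*

These parameters do not depend on $\mathcal O_\phi$. They always satisfy $1\le N,D\le H$ and $m<|\mathcal S|$.

**Example.** Take Four Rooms with deterministic moves, one abstract state per room, and one for the goal. Then $N$ is at most the number of abstract states along an optimal path, $D$ is at most the longest stay of such a path in one room, and $m=1$. These upper bounds do not depend on $\gamma$.

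Our results use three derived quantities:

$$U=\min\{H,ND\},\qquad W=\min\left\{H,\;bD,\;D\ln\Big(e+\frac{U}{Nm\tau D^2}\Big)\right\},$$

$$\Psi(\lambda)=\max_{j\ge1}\psi_j(\lambda),\qquad\text{where }\ \psi_j(\lambda)=\frac{\lambda(\gamma+\gamma^2+\dots+\gamma^j)}{1-\gamma+\gamma\lambda j}.$$

The logarithm is read as $+\infty$ if $m\tau=0$. The function $\Psi$ is increasing, and $\Psi(\lambda)<\min\{1,\lambda\gamma H^2\}$ for $\lambda>0$.

### 3.1 Main Results

The main result covers three classes:

1. *Similar $k$-Step Distributions:* some option in each abstract state terminates at nearly the same times and places as the optimal option.
2. *Similar Models:* some option in each abstract state has nearly the multi-time model of the optimal option.
3. *Approximate Homomorphisms:* the ground rewards and transitions are close to an abstract one-step model.

All proofs appear in Appendix A.

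**Theorem 1.** *(Main Result) For every $\phi$,*

$$L(\phi,\mathcal O_{\phi,\tau})\le\min\big\{72\,NWm\tau,\;\Psi(m\tau)\big\},\tag{3}$$

$$L(\phi,\mathcal O_{\phi,M_\varepsilon})\le\min\Big\{N,\;\frac1{1-\gamma+m\varepsilon_T}\Big\}\,(\varepsilon_R+m\varepsilon_T\bar V),\tag{4}$$

$$L(\phi,\mathcal O_{\phi,\mathrm{hom}})\le\min\Big\{U,\;\frac1{1-\gamma+\gamma\varepsilon_p}\Big\}\,(2\varepsilon_r+\gamma\varepsilon_p\bar V).\tag{5}$$

*Bound (3) is for goal-based MDPs, while (4) and (5) are for arbitrary MDPs.*

*The first bound in (3) requires $k$-step similarity only for $k\le64bD$. In an arbitrary MDP, if the same options also have rewards $R_{s,o}$ within $\varepsilon_R$ of those of the optimal options, then*

$$L(\phi,\mathcal O_{\phi,\tau})\le N(\varepsilon_R+72\,Wm\tau\bar V).\tag{6}$$

*All statements remain true if $N,D,m,b,\bar V$ are replaced by upper bounds, with $N,D\le H$.*

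For $\tau>0$, bound (3) is strictly smaller than its counterpart in (1) on every instance. When $N,D,m,b$ are bounded, it is smaller by a factor of order $\gamma|\mathcal S|H^2$.

The second bound in (4) is that of Lobel and Parr, with $m$ and $\bar V$ in place of their largest possible values. The first goes further. In a goal-based MDP it is $Nm\varepsilon_T$, whereas (2) is of order $|\mathcal S|H^2\varepsilon_T$ for small $\varepsilon_T$.

We now state the class conditions of Abel et al. (2020) precisely. In the first three, the requirement is that every $s_\phi$ has an option $o\in\mathcal O_\phi$ satisfying the condition for all $s\in s_\phi$. We abbreviate $o^*=o^*_{s_\phi}$.

**Similar $k$-Step Distributions** ($\mathcal O_{\phi,\tau}$): $|\mathbb P(y,k\mid s,o^*)-\mathbb P(y,k\mid s,o)|\le\tau$ for all $y$ and $k$.

**Similar Models** ($\mathcal O_{\phi,M_\varepsilon}$): $|R_{s,o^*}-R_{s,o}|\le\varepsilon_R$, and $|T^y_{s,o^*}-T^y_{s,o}|\le\varepsilon_T$ for all $y$.

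**Similar $Q^*$ Functions** ($\mathcal O_{\phi,Q^*_\varepsilon}$): $V^*(s)-R_{s,o}-\sum_yT^y_{s,o}V^*(y)\le\varepsilon_Q$. We return to this class in Section 4.

**Approximate Homomorphisms** ($\mathcal O_{\phi,\mathrm{hom}}$): Fix a probability weighting on each abstract state. For an abstract policy $\mu$, let $R_\phi(s_\phi)$ and $T_\phi(\cdot\mid s_\phi)$ be the weighted averages of its one-step rewards and next-abstract-state distributions. For every $\mu$, $s$ and $a$, we require

$$|R(s,a)-R_\phi(\phi(s))|\le\varepsilon_r,\qquad\sum_{s'_\phi}\Big|\sum_{y\in s'_\phi}T(y\mid s,a)-T_\phi(s'_\phi\mid\phi(s))\Big|\le\varepsilon_p.$$

Theorem 1 has a consequence that does not mention the new parameters.

**Corollary 1.** *Fix the transitions and goals of a goal-based MDP. There is a finite constant $C$ such that $L(\phi,\mathcal O_{\phi,\tau})\le C\tau$ for all $\phi$, all $\tau\ge0$ and all $\gamma\in(0,1)$.*

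### 3.2 A One-Sided Comparison Lemma

The $k$-step class permits an error of $\tau$ at each of infinitely many times. Discounting limits the total error per exit to $H\tau$, and truncating the tail of the optimal option gives roughly $D\tau\log(1/\tau)$. Neither estimate yields Corollary 1. For that we use the fact that both options are Markov chains on the same $b$ states. Below, $\rho$ denotes the spectral radius.

**Lemma 1.** *Let $A,B$ be nonnegative $b\times b$ matrices, where $\rho(A)\le1/16$ and the row sums of $B$ are at most 1. Let $u,v$ be nonnegative vectors such that $\|A^ju-B^jv\|_\infty\le\tau$ for $0\le j<7b$. Then, entrywise,*

$$A^ju-B^jv\le2^{16b-j}\,\tau\qquad\text{for all }j\ge0.$$

The conclusion is necessarily one-sided. With $b=1$, $A=u=0$, $B=1$ and $v=\tau$, the difference equals $-\tau$ forever. One side suffices for our purposes, because an option cannot lose value by reaching a live exit too often.

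## 4 LOWER BOUNDS

We first show that the dependence on every parameter in Theorem 1 is correct, including all three regimes of $W$.

**Theorem 2.** *Let $\gamma$, reals $N,D\in[3,H]$, integers $b\ge3$ and $m\ge2$, a value $\bar V>0$ and positive tolerances be given. Take $\bar V=1$ for the $k$-step class. Each of the three classes has an instance whose parameters are at most the given ones and which satisfies, respectively,*

$$L(\phi,\mathcal O_{\phi,\tau})\ge\tfrac1{600}\min\{1,\;NWm\tau\},$$

$$L(\phi,\mathcal O_{\phi,M_\varepsilon})\ge\tfrac1{15}\min\{\bar V,\;N(\varepsilon_R+m\varepsilon_T\bar V)\},$$

$$L(\phi,\mathcal O_{\phi,\mathrm{hom}})\ge\tfrac1{15}\min\{\bar V,\;U(2\varepsilon_r+\gamma\varepsilon_p\bar V)\}.$$

*The first instance is goal-based.*

Since the loss never exceeds $\bar V$, Theorems 1 and 2 determine the worst case up to universal constants. When $N$, $D$ and $b$ are unrestricted, we obtain it exactly.

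**Theorem 3.** *(i) For every $\gamma$ and every $0<\lambda\le1/2$, the supremum of $L(\phi,\mathcal O_{\phi,\tau})$ over goal-based instances with $\tau|\mathcal S|\le\lambda$ equals $\Psi(\lambda)$.*

*(ii) If $\varepsilon_p\le1$ and $2\varepsilon_r\le(1-\gamma)\bar V$, the second bound in (5) is attained.*

It remains to consider similar $Q^*$ functions. This condition can be checked in polynomial time. It is necessary for loss at most $\varepsilon_Q$, by the argument of Abel et al. (2020, Theorem 2), and sufficient for loss at most $\varepsilon_QH$. Neither our parameters nor, unless P = NP, any other efficient test can narrow this gap.

**Theorem 4.** *(i) For $0<\varepsilon_Q\le(1-\gamma)\bar V$, there is an instance with $N=D=b=1$, $m=0$ and $L(\phi,\mathcal O_{\phi,Q^*_\varepsilon})=\varepsilon_QH$.*

*(ii) For every fixed rational $\gamma$, it is NP-hard to distinguish $L(\phi,\mathcal O_\phi)\le1/H$ from $L(\phi,\mathcal O_\phi)=1$, even with deterministic transitions and three options per abstract state.*

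Part (ii) is in the spirit of Littman's (1994) hardness result for memoryless policies.

## 5 DISCUSSION

For three classes of $\phi$-relative options, value loss is controlled by how optimal behavior passes through the abstraction. A long horizon or a large environment does no harm in itself. The $Q^*$ class behaves differently because two individually good options can hand control back and forth forever.

Our results have limits. The constants in (3) and Theorem 2 are not optimized, and Theorem 2 excludes the smallest parameter values. Like the classes themselves, our parameters refer to an optimal policy, so the guarantees concern what an abstraction can represent. A natural next step is to use the finite test in Theorem 1 to certify options from short demonstrations.

## A Proofs

Inequalities between vectors or matrices are entrywise, and $x_+=\max\{x,0\}$.

### A.1 The Comparison Lemma

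Let $E$ be the shift operator on sequences, $(Eg)_j=g_{j+1}$.

**Lemma 2.** *Let $n\ge1$ and $\theta>0$. If $(E-\lambda_1)\cdots(E-\lambda_n)g=0$ for complex numbers with $|\lambda_i|\le\theta$, then for all $j\ge0$,*

$$|g_j|\le(1+1/\theta)^{n-1}(2\theta)^j\max_{i<n}|g_i|.$$

*Proof.* Put $C_n=(1+1/\theta)^{n-1}$ and $M=\max_{i<n}|g_i|$. The case $n=1$ is immediate.

For $n>1$, the sequence $g'=(E-\lambda_n)g$ satisfies a recurrence of order $n-1$, and its first $n-1$ terms have modulus at most $(1+\theta)M$. Since $g_j=\lambda_n^jg_0+\sum_{i<j}\lambda_n^{j-1-i}g'_i$, induction gives

$$|g_j|\le\theta^jM+C_{n-1}(1+\theta)M\theta^{j-1}(2^j-1)=\theta^jM\big(1+C_n(2^j-1)\big)\le C_n(2\theta)^jM.\qquad\square$$

*Proof of Lemma 1.* Write $a_j=A^ju$ and $c_j=B^jv$. We delete the coordinates on which $c$ is initially small and show that the remaining chain is fast. Define

$$X=\Big\{x:\max_{j<2b}c_j(x)>2^{11b}\tau\Big\}.$$

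Let $P$ be the coordinate projection onto $X$, and put $B'=PBP$ and $c'_j=(B')^jPv$. By nonnegativity, $0\le c'_j\le c_j$ for all $j$.

*Step 1: $c_j-c'_j\le2^{11b}\tau$ for $j<2b$.* Outside $X$, this follows from the definition of $X$. On $X$, the difference is zero for $j=0$ and equals $B(c_{j-1}-c'_{j-1})$ for $j\ge1$. The claim follows by induction, because the row sums of $B$ are at most 1.

*Step 2: $\rho(B')\le1/4$.* Suppose not. By the Perron–Frobenius theorem, there is a probability row vector $\nu$ with $\nu B'=\rho(B')\nu$. It is supported on $X$, and $\nu B\ge\nu B'\ge\nu/4$.

Put $M=\max_{j<2b}\nu c_j$, so that $|\nu a_j|\le M+\tau$ for $j<b$. By the Cayley–Hamilton theorem, Lemma 2 applies to $\nu a_j$ with $n=b$ and $\theta=1/16$. Hence

$$\nu a_j\le17^{b-1}8^{-j}(M+\tau)\qquad\text{for all }j.$$

Let $t=5b-4$. For $j<2b$ we have $j+t<7b$, so

$$4^{-t}\nu c_j\le\nu c_{j+t}\le\tau+\nu a_{j+t}\le\tau+17^{b-1}8^{-t}(M+\tau).$$

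Maximizing over $j<2b$ and using $17^{b-1}2^{-t}\le1/2$ gives $M\le4^t\tau+(M+\tau)/2$. Thus $M\le(2\cdot4^t+1)\tau\le2^{10b}\tau$.

Some $x\in X$ has $\nu(x)\ge1/b$. For this $x$, we get $\max_{j<2b}c_j(x)\le bM\le2^{11b}\tau$, which contradicts $x\in X$.

*Step 3.* Each coordinate of $a_j-c'_j$ satisfies a recurrence of order $2b$ whose roots are the eigenvalues of $A$ and $B'$. By Step 2, these have modulus at most $1/4$. By Step 1 and the hypothesis, the first $2b$ terms have modulus at most $(2^{11b}+1)\tau$. Lemma 2 now gives

$$a_j-c_j\le a_j-c'_j\le5^{2b-1}2^{-j}(2^{11b}+1)\tau\le2^{16b-j}\tau.\qquad\square$$

### A.2 Proof of Theorem 1

For the $k$-step and model classes, let $\mu$ select the options supplied by the class condition. Put $\Delta=V^*-V^\mu$ and $\bar\Delta=\max_s\Delta(s)$, so that $L\le\bar\Delta\le\bar V$. Both value functions vanish on dead states, so we index vectors and matrices by live states only.

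Let $(r^*,F^*)$ and $(r,F)$ be the multi-time models of the optimal options and of $\mu$. Subtracting $V^\mu=r+FV^\mu$ from $V^*=r^*+F^*V^*$ gives

$$\Delta=(r^*-r)+(F^*-F)V^\mu+F^*\Delta.$$

Define $G=\sum_{j\ge0}(F^*)^j$ and $\delta(s)=\sum_y(F^*-F)_+(s,y)$. Since $0\le V^\mu\le\bar V$,

$$\Delta\le G(\varepsilon_R\mathbf 1+\bar V\delta).\tag{7}$$

In a goal-based MDP we have $r^*=r$, so we may take $\varepsilon_R=0$ and $\bar V=1$.

Let $d(s)\le D$ be the expectation in the definition of $D$. Then $(G\mathbf 1)(s)$ is the expectation in the definition of $N$, and $(Gd)(s)$ is the expected discounted time that $\pi^*$ spends in live states. Therefore

$$G\mathbf 1\le N\mathbf 1,\qquad Gd\le U\mathbf 1.\tag{8}$$

We treat the bounds in turn.

*Proof of (6) and of the first bound in (3).* By (7) and (8), it suffices to show that $G\delta\le72NWm\tau$. For live $s$ and $y$, with $o$ the option that $\mu$ selects in $\phi(s)$, put

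$$\xi_k(s,y)=\big(\mathbb P(y,k\mid s,o^*)-\mathbb P(y,k\mid s,o)\big)_+.$$

Then $\delta(s)\le\sum_y\sum_k\gamma^k\xi_k(s,y)$, and at most $m$ states $y$ contribute.

Fix an abstract state and a live state $y$ outside it. Let $A$ and $B$ be $\gamma$ times the transition matrices of $o^*$ and $o$ among the live states of this abstract state. Let $u$ and $v$ be $\gamma$ times their one-step probabilities of moving to $y$. A path to $y$ visits no dead state, so

$$\gamma^k\mathbb P(y,k\mid\cdot,o^*)=A^{k-1}u,\qquad\gamma^k\mathbb P(y,k\mid\cdot,o)=B^{k-1}v.$$

On these states, $d=\sum_{t\ge0}A^t\mathbf 1$. Hence $Ad=d-\mathbf 1\le(1-1/D)d$, and $\rho(A)\le1-1/D$ because $d>0$.

Let $q=\lceil3D\rceil\le4D$, so that $\rho(A^q)\le e^{-3}<1/16$. Write each $k\ge1$ as $k=1+i+jq$ with $0\le i<q$.

If $j<16b$, then $k\le64bD$, so the similarity hypothesis applies and $\xi_k\le\tau$. For each $i$, we may therefore apply Lemma 1 to $A^q,B^q,A^iu,B^iv$, padded with zeros to dimension $b$. This gives

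$$\gamma^k\xi_k(s,y)\le2^{16b-j}\tau.$$

Thus the terms with $j\ge16b$ sum to at most $2q\tau$, and $\gamma^k\xi_k\le\tau$ for every $k$.

*The terms $bD$ and $H$.* The terms with $j<16b$ sum to at most $\min\{16bq,H\}\tau$. Since $q\le4D\le4H$,

$$\sum_k\gamma^k\xi_k(s,y)\le\min\{72bD,\;9H\}\,\tau.$$

By (8), $G\delta\le72Nm\tau\min\{bD,H\}$. This also settles the case $m\tau=0$.

*The logarithmic term.* To terminate in a live state after more than $n$ steps, $o^*$ must still be running in a live state at time $n$. Hence, for every $n$,

$$\delta\le nm\tau\mathbf 1+A^n\mathbf 1.$$

Let $h=\lfloor2D\rfloor$. The vectors $A^t\mathbf 1$ are nonincreasing in $t$ and sum to $d$, so $A^h\mathbf 1\le d/(2D)\le\frac12\mathbf 1$. For each integer $l\ge1$, it follows that $A^{lh}\mathbf 1\le2^{1-l}A^h\mathbf 1\le2^{-l}d/D$. Taking $n=lh$ in every abstract state and using (8), we obtain

$$G\delta\le2lNDm\tau+2^{-l}U/D.$$

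Let $Y=U/(Nm\tau D^2)$ and $l=\lceil\log_2(e+Y)\rceil\le\frac52\ln(e+Y)$. The second term is then at most $NDm\tau$, so $G\delta\le6NDm\tau\ln(e+Y)$. Together, the three estimates prove the claim. $\square$

*Proof of the second bound in (3).* Suppose $\bar\Delta>0$, and let $s$ attain it. For each live $y$, split $\mathbb P(y,k\mid s,o^*)$ into $\xi_k(s,y)$ and the part shared with $o$. The first part loses at most $\gamma^k$ per unit of mass. The shared part loses at most $\gamma^k\bar\Delta\le\gamma\bar\Delta$. Writing $\zeta_k=\sum_y\xi_k(s,y)\le m\tau$, we get

$$\bar\Delta\le\sum_k\gamma^k\zeta_k+\gamma\bar\Delta\Big(1-\sum_k\zeta_k\Big)\le\gamma\bar\Delta+m\tau\sum_{k\ge1}(\gamma^k-\gamma\bar\Delta)_+.$$

The positive terms of the last sum are the first $j$, for some finite $j$. We have $j\ge1$ because $(1-\gamma)\bar\Delta>0$. Rearranging gives $\bar\Delta\le\psi_j(m\tau)\le\Psi(m\tau)$. $\square$

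*Proof of (4).* Here $\delta\le m\varepsilon_T$, so (7) and (8) give the first bound. For the second, note that

$$\Delta\le\varepsilon_R\mathbf 1+(F^*-F)_+V^*+\min\{F^*,F\}\Delta.$$

The row sums of $F^*$ are at most $\gamma$. At a state $s$ attaining $\bar\Delta$, we therefore have

$$\bar\Delta\le\varepsilon_R+\delta(s)\bar V+(\gamma-\delta(s))\bar\Delta\le\varepsilon_R+\gamma\bar\Delta+m\varepsilon_T(\bar V-\bar\Delta).$$

Rearranging completes the proof. $\square$

*Proof of (5).* Fix any abstract policy $\mu$ and define

$$\Gamma(s)=\max_{\tilde s:\,\phi(\tilde s)=\phi(s)}\big(V^*(s)-V^\mu(\tilde s)\big).$$

Then $0\le V^*-V^\mu\le\Gamma\le\bar V$, and $\Gamma$ vanishes on dead states.

Take one step of $\pi^*$ from $s$ and one step of $\mu$ from a maximizing $\tilde s$. By the triangle inequality, the expected rewards differ by at most $2\varepsilon_r$, and the distributions of the next abstract state are within $\varepsilon_p$ in total variation. Couple the steps so that the event $Z$ of reaching different abstract states has probability at most $\varepsilon_p$. If $s'$ is the successor of $s$, then

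$$\Gamma(s)\le2\varepsilon_r+\gamma\,\mathbb E\big[\Gamma(s')\mathbb 1(Z^c)+\bar V\mathbb 1(Z)\big].\tag{9}$$

In particular, $\Gamma(s)\le(2\varepsilon_r+\gamma\varepsilon_p\bar V)\mathbb 1(s\text{ live})+\gamma\,\mathbb E\,\Gamma(s')$. Iterating along $\pi^*$ and using (8) gives the first bound.

With $\bar\Gamma=\max_s\Gamma(s)$, inequality (9) also gives $\bar\Gamma\le2\varepsilon_r+\gamma\bar\Gamma+\gamma\varepsilon_p(\bar V-\bar\Gamma)$. This rearranges to the second bound. $\square$

Each argument used $N,D,m,b,\bar V$ only as upper bounds, together with $D\le H$. This proves the last statement of the theorem.

*Proof of Corollary 1.* A state is live exactly when a goal can be reached from it, which does not depend on $\gamma$. Consider the finitely many deterministic policies that are optimal for some $\gamma$. Each reaches a goal with positive probability from every live state, so the live states are transient under it. Hence there is a common finite bound $\bar t$ on their expected undiscounted time in live states.

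Now $N,D\le\bar t$ for all $\gamma$ and $\phi$. Using $W\le bD$ in (3), we may take $C=72|\mathcal S|^2\bar t^{\,2}$. $\square$

### A.3 Proof of Theorem 2

Both constructions use two actions, $+$ and $-$, which differ only in two *entry states* $s_1,s_2$. The only option in each abstract state always plays $-$. The states $z_0,\dots,z_n$ are absorbing, pay no reward, and are singleton abstract states.

*Proof for similar $k$-step distributions.* Set

$$n=m-1,\quad\alpha=\frac1{D-1},\quad\sigma=1-\frac1{N-1},\quad\omega=\frac U{ND},\quad c=\min\Big\{\frac{m\tau D}6,\frac\omega2\Big\},$$

$$J=\min\Big\{\lfloor\log_2(\omega/c+2)\rfloor-1,\;\Big\lfloor\frac{b-1}2\Big\rfloor,\;\Big\lfloor\frac HD\Big\rfloor\Big\}.$$

All three entries of this minimum are at least 1. Call the first $J_1$. Since $\omega/c\ge2$,

$$\ln\Big(e+\frac U{Nm\tau D^2}\Big)\le\ln\Big(e+\frac\omega{6c}\Big)\le\log_2\Big(\frac\omega c+2\Big)\le J_1+2\le3J_1.$$

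The other two entries are at least $b/4$ and $H/(2D)$. Therefore $J\ge W/(4D)$. Also,

$$\eta:=\sum_{j=1}^Jc2^j=c(2^{J+1}-2)\le\omega\le1.$$

*The MDP.* There are $n$ goals, the states $z_0,\dots,z_n$, and two identical rooms. Room $i$ is an abstract state consisting of $s_i$ and two chains, $x_1,\dots,x_J$ and $x'_1,\dots,x'_J$. To *hand over* means to move to the other room's entry with probability $\sigma$, and to $z_0$ otherwise.

- At an entry, action $+$ moves to $x_j$ with probability $c2^j$, and action $-$ moves to $x'_j$ with probability $c2^j$. Both hand over with the remaining probability $1-\eta$.
- A chain state hands over with probability $\alpha$, advances to the next lower index with probability $\alpha$, and otherwise stays in place.
- Advancing from $x_1$ leads to a uniformly random goal. Advancing from $x'_1$ leads to a uniformly random state among $z_1,\dots,z_n$.

Induction on $j$ gives $V^*(x_j)\ge V^*(x'_j)$, so always playing $+$ is optimal. The available policy never reaches a goal from an entry. Hence $L\ge V^*(s_1)$.

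*The parameters.* A room has $2J+1\le b$ states and at most $n+1=m$ live exits. The expected stay in a room is at most $1+1/\alpha=D$. The expected number of room visits is at most $1/(1-\sigma)=N-1$, and at most one goal is visited. So all four parameters are at most the given values.

*Class membership.* The two options have the same termination distribution from every state other than an entry. From an entry, they have the same joint distribution of the time and destination of a hand-over.

Under $+$, the probability of terminating in a given goal at time $k\ge2$ is

$$\frac1n\sum_jc2^j\binom{k-2}{j-1}\alpha^j(1-2\alpha)^{k-1-j}=\frac{2c\alpha}n\sum_j\binom{k-2}{j-1}(2\alpha)^{j-1}(1-2\alpha)^{k-1-j},$$

where $1\le j\le\min\{J,k-1\}$. By the binomial theorem, this is at most

$$\frac{2c\alpha}n\le\frac{m\tau D}{3(D-1)(m-1)}\le\tau.$$

Under $-$, this probability is zero. For $z_1,\dots,z_n$, the same computation applies with the actions exchanged. Thus the option set belongs to the class.

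*The loss.* Start the optimal option at an entry, and let $\kappa$ be its duration. Put

$$g=\mathbb E[\gamma^\kappa\mathbb 1(\text{goal})],\qquad h=\mathbb E[\gamma^\kappa\mathbb 1(\text{hand-over})].$$

By symmetry, $V^*(s_1)=g/(1-\sigma h)$. We have $\mathbb E\kappa\le1+\eta D$ and $\eta\le H/(ND)$, so

$$g+h=\mathbb E\gamma^\kappa\ge1-\frac{1+\eta D}H\ge1-\frac2N.$$

Hence $1-\sigma h\le(1-\sigma)+(1-h)\le4/N+g$, and

$$L\ge\frac{Ng}{4+Ng}\ge\frac15\min\{1,Ng\}.\tag{10}$$

The discounted probability of advancing one position before handing over is $\beta/2$, where $\beta=2\alpha\gamma/(1-\gamma+2\alpha\gamma)$. Since $H\ge3$, we have $\gamma\ge2/3$, and

$$\frac1\beta=1+\frac{D-1}{2\gamma H}\le1+\frac DH.$$

As $J\le H/D$, this gives $\beta^J\ge1/e$. Therefore

$$g=\gamma c\sum_{j=1}^J\beta^j\ge\frac{cJ}5.$$

If $c=m\tau D/6$, then $Ng\ge NWm\tau/120$. If $c=\omega/2$, then $Ng\ge N\omega/10\ge1/10$, because $N\omega=\min\{N,H/D\}\ge1$. In either case, (10) proves the claim. $\square$

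*Proof for similar models and approximate homomorphisms.* Choose the following values.

| Class | $X$ | $\alpha$ | $n$ | $r_0$ | $q_0$ |
|---|---|---|---|---|---|
| Models | $N$ | $1$ | $m-1$ | $\varepsilon_R$ | $(m-1)\varepsilon_T$ |
| Homomorphisms | $U$ | $1/D$ | $1$ | $\varepsilon_r$ | $\varepsilon_p/2$ |

In both cases $3\le X\le H$. Put $\sigma=1-3/X$, $r=\min\{r_0,\bar V/X\}$ and $q=\min\{q_0,1/X\}$.

Let $\phi$ be the identity. Besides $s_1,s_2$ and $z_0,\dots,z_n$, there are $n$ prize states, each of which pays $\bar V$ and moves to $z_0$. At an entry:

- Action $+$ pays $r$, and with probability $q$ moves to a uniformly random prize.
- Action $-$ pays $0$, and with probability $q$ moves to a uniformly random state among $z_1,\dots,z_n$.
- Otherwise, both actions move to $z_0$, move to the other entry, or stay, with conditional probabilities $1-\sigma$, $\sigma\alpha$ and $\sigma(1-\alpha)$.

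In the first row of the table, the option rewards differ by $r\le\varepsilon_R$, and the multi-time entries differ by at most $q/n\le\varepsilon_T$. In the second row, the abstract model is that of action $-$. The reward and transition discrepancies are then $r\le\varepsilon_r$ and $2q\le\varepsilon_p$. So the class conditions hold.

The available policy has value zero at an entry, and therefore

$$L=V^*(s_1)=\frac{r+\gamma q\bar V}{1-\gamma\sigma(1-q)}.$$

The denominator is at least $q+(1-q)(1-\sigma)\ge q+1/X$, so $V^*\le\bar V$. An optimal option started in a live state has at most $n+1\le m$ live exits and expected duration at most $1/\alpha\le D$. The expected time spent at entries is at most $X/3$, so the expected number of options started in live states is at most $2+\alpha X/3\le N$.

Finally, the denominator is at most $(1-\gamma)+(1-\sigma)+q\le5/X$. Since $\gamma\ge2/3$,

$$L\ge\tfrac2{15}X(r+q\bar V)\ge\tfrac2{15}\min\{\bar V,\;X(r_0+q_0\bar V)\}.$$

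Substituting each row of the table, and using $m-1\ge m/2$, proves both claims. $\square$

### A.4 Proof of Theorem 3

*Proof of (i).* The upper bound follows from (3). For the lower bound, fix $0<\lambda'<\lambda$. Let $j$ be the smallest index maximizing $\psi_j(\lambda')$, and write $\psi=\Psi(\lambda')$.

We first show that $\lambda'j\le1$. With $\psi_0=0$, the number $\psi_j$ is a weighted average, with positive weights, of $\psi_{j-1}$ and $\gamma^{j-1}$. Since $\psi_j>\psi_{j-1}$, we have $\gamma^{j-1}>\psi$. Hence

$$(1-\gamma)\psi=\lambda'\gamma\sum_{i=0}^{j-1}(\gamma^{j-1-i}-\psi)\ge\lambda'\gamma\psi\sum_{i=0}^{j-1}(\gamma^{-i}-1)\ge\lambda'(1-\gamma)\psi\,\frac{j(j-1)}2.$$

This gives $\lambda'j\le1$ when $j\ge3$. When $j\le2$, it follows from $\lambda'\le1/2$.

Take $n$ goals and two rooms. Each room is an abstract state containing an entry, an absorbing trap, and a deterministic path $x_{j-1}\to\dots\to x_1\to x_0$. Here a move to $x_0$ stands for a move out of the room to a uniformly random goal.

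At an entry, action $+$ moves to each of $x_0,\dots,x_{j-1}$ with probability $\lambda'$, while action $-$ moves to the trap with probability $\lambda'j$. Otherwise both move to the other entry. The only options play $-$.

The class condition holds with $\tau=\lambda'/n$. Since $|\mathcal S|\le n+2j+3$, we have $\tau|\mathcal S|\le\lambda$ for large $n$. At an entry, the available policy has value zero, and the optimal value $V$ satisfies

$$V=\lambda'\sum_{k=1}^j\gamma^k+\gamma(1-\lambda'j)V.$$

Thus $L\ge V=\Psi(\lambda')\ge(\lambda'/\lambda)\Psi(\lambda)$. Letting $\lambda'\to\lambda$ completes the proof. $\square$

*Proof of (ii).* Take one abstract state $\{s_1,s_2\}$ with equal weights, and two absorbing singleton states with values $\bar V$ and $0$. In $s_1$ and $s_2$, action $+$ pays $2\varepsilon_r$ and moves to the first absorbing state with probability $\varepsilon_p$. Action $-$ pays $0$ and moves to the second with probability $\varepsilon_p$. Otherwise the state does not change.

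The only option plays $-$ in $s_1$ and $+$ in $s_2$. The abstract model is then the midpoint of the two actions, so the class condition holds. We have $V^\mu(s_1)=0$ and

$$V^*(s_1)=\frac{2\varepsilon_r+\gamma\varepsilon_p\bar V}{1-\gamma+\gamma\varepsilon_p}\le\bar V.\qquad\square$$

### A.5 Proof of Theorem 4

*Proof of (i).* Take two live states and one absorbing dead state, with $\phi$ the identity. In each live state, *quit* pays $\bar V$ and moves to the dead state. The action *swap* pays $(1-\gamma)\bar V-\varepsilon_Q$ and moves to the other live state.

Quitting is optimal, so $N=D=b=1$ and $m=0$. Let the only options swap. Each has $Q^*$-value $\bar V-\varepsilon_Q$, while their composition has value $\bar V-\varepsilon_QH$. $\square$

*Proof of (ii).* We reduce from graph 3-coloring. Create one absorbing dead state, and a state $(v,u,c)$ for each ordered pair $(v,u)$ of adjacent vertices and each color $c$. Let $\phi(v,u,c)=v$.

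The actions are the three colors. In $(v,u,c)$, action $c$ pays $0$ and moves to $(u,v,c)$. Either other action pays $1$ and moves to the dead state. Thus $V^*=1$ on all live states.

Each abstract state has three options, each of which always plays one color. Abstract policies therefore correspond to colorings. A proper coloring collects the reward at time 0 or 1 from every live state, so its loss is at most $1-\gamma=1/H$. If a coloring gives both ends of an edge $\{v,u\}$ the color $c$, it cycles forever from $(v,u,c)$, so its loss is 1.

Hence $L\le1/H$ if the graph is 3-colorable, and $L=1$ otherwise. $\square$
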